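\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\ccalN}{\mathcal N}
\newcommand{\ccalG}{\mathcal G}
\newcommand{\ccalE}{\mathcal E}
\newcommand{\bbone}{\mathbf 1}
\DeclareMathOperator*{\argmax}{argmax}

\title{\bf A Necessary and Sufficient Communication Condition for\\ Distributed Fictitious Play in Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which patterns of communication guarantee that distributed fictitious play converges. Each of $n$ agents has finitely many actions, all share a bounded objective, and their beliefs about the environment tend to a common limit. Agents estimate each other's empirical frequencies by averaging with time-varying row-stochastic weights that do not depend on the play. We prove that the frequencies approach the set of Nash equilibria for every such objective and every such belief process if and only if, for each $\lambda>1$, the weight that estimates at time $\lambda t$ still put on second-hand estimates from time $t$ tends to zero. When the weights on neighbors and on oneself are at least $\eta\in(0,1/2]$, this yields two exact thresholds. An undirected network guarantees convergence if and only if it is connected over windows of length $o(t)$. For directed networks, strong connectivity over windows of nondecreasing length $T(t)$ guarantees convergence if and only if $t\,\eta^{(n-2)T(t)}/T(t)\to\infty$.
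\end{abstract}

\section{Introduction}

A team of networked agents with a common objective has to coordinate its actions using only what its members hear from their neighbors. In fictitious play (FP), each agent best-responds to the empirical frequencies of the others' past actions, and these frequencies approach the set of Nash equilibria (NE) when payoffs are identical \cite{Brown,MS}. Distributed fictitious play (D-FP) replaces the frequencies, which agents cannot observe, by estimates formed through local averaging \cite{SKX,ER}. Arefizadeh and Eksin \cite[Theorem 1]{AE} proved that D-FP converges over time-varying networks when beliefs about the environment agree in the limit. They assume undirected links, weights bounded away from zero, and a connected set of links each of which is used at least once in every $T$ steps. The later extension to near-potential games \cite{AAE} retains the bounds on the weights and on the intercommunication intervals.

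Here we replace these sufficient conditions with an exact one. Given arbitrary row-stochastic weights, consider the share of an estimate at time $\lambda t$ that is inherited from second-hand estimates held at time $t$. We show that D-FP converges in every finite identical interest game, under every state learning process with a common limit, if and only if this share vanishes for each $\lambda>1$ (Theorem \ref{thm}). The result needs no symmetry, no self-weights and no lower bound on positive weights. In the setting of \cite{AE}, it says that the constant $T$ can be replaced by any window length of order $o(t)$, and that no network that requires longer windows has the guarantee (Corollary \ref{cor_und}). For directed networks with $n\ge3$ agents and weights bounded below, the worst-case threshold is logarithmic, and we locate it exactly (Corollary \ref{cor_dir}).

The sufficiency half builds on the known robustness of FP to vanishing best-response errors \cite{BHS,LC,SKXL}. Indeed, \cite{SKXL} points out that this robustness can be applied to changing topologies. Our main contribution is the converse, for which we know of no counterpart in earlier work on D-FP. It concerns every weight sequence that violates the condition, even one that does so slightly and in rare episodes. The difficulty is that inaccurate estimates need not prevent convergence, because a mistake may lead the team to a better equilibrium where it then stays. Moreover, old information can circulate in such a way that every agent is frequently up to date. We show that such circulation misleads two agents during the same period. This lets us drive the play away from equilibrium, while keeping it between two basins of attraction so that the excursion can be repeated forever.

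The corollaries relate to the literature on consensus. Bounded intercommunication intervals are standard there \cite{NO}. They can be dropped for undirected networks but not for directed ones \cite{Moreau}, where slow logarithmic growth is still admissible \cite{Lorenz,OPS}. For cut-balanced weights, consensus is governed by the infinite flow property \cite{HT,TN,BM}. We borrow techniques from these works, but D-FP asks for more than consensus, since the quantity being tracked can move by a constant amount between times $t$ and $\lambda t$.

\section{Networked Multiagent Systems with Uncertainty}

The agents $\ccalN=\{1,\dots,n\}$, $n\ge2$, have finite action sets $A_i$ and a bounded measurable objective $u(a,\theta)$, where $a\in\prod_iA_i$ and $\theta\in\Theta$ is the state of the environment. At time $t\ge 1$, agent $i$ holds a belief $\mu_i(t)\in\Delta(\Theta)$ and an estimate $v^i_j(t)\in\Delta(A_j)$ of the behavior of each agent $j$. Its next action satisfies
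\begin{equation}\label{eq_br}
a_i(t+1)\in\argmax_{a_i\in A_i}\;u\big(a_i,v^i_{-i}(t);\mu_i(t)\big),
\end{equation}
where $u(\sigma;\mu)$ is the expected objective when actions are drawn independently from $\sigma$ and the state is drawn from $\mu$. Throughout, times such as $\lambda t$ are rounded down, and time intervals consist of integers.

\subsection{Communication}

At time $t$ the network is a directed graph $\ccalG(t)=(\ccalN,\ccalE(t))$. Agent $i$ hears from its neighbors $\ccalN(i,t):=\{k:(i,k)\in\ccalE(t)\}$. The network is \emph{undirected} if every $\ccalE(t)$ is symmetric. We write $\ccalG(t,T)$ for the graph whose edges are those present at some time in $[t,t+T)$. No connectivity is assumed.

\subsection{Information Exchange and Belief Updates}

Let $\Psi(a_j)$ be the unit vector of action $a_j$. The empirical frequencies and their estimates are
\begin{equation}\label{eq_f}
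v^j_j(t)=f_j(t):=\frac1t\sum_{s=1}^t\Psi(a_j(s)),
\end{equation}
\begin{equation}\label{eq_v}
v^i_j(t+1)=\sum_{k\in\ccalN}w^i_{j,k}(t)\,v^k_j(t),\qquad i\ne j.
\end{equation}
We collect the weights used for agent $j$ in the matrix $[W_j(t)]_{i,k}:=w^i_{j,k}(t)$.

\begin{assumption}\label{a_w}
The matrices $W_j(t)$ are row stochastic and do not depend on the play. Moreover, $w^j_{j,j}(t)=1$, and $w^i_{j,k}(t)=0$ for $k\notin\ccalN(i,t)\cup\{i\}$.
\end{assumption}

This is all that Theorem \ref{thm} requires of the weights. The next assumption, which is made in \cite{AE}, is used only for the corollaries.

\begin{assumption}\label{a_eta}
There is $\eta\in(0,1/2]$ such that $w^i_{j,k}(t)\ge\eta$ for all $t$, all $i\ne j$ and all $k\in\ccalN(i,t)\cup\{i\}$.
\end{assumption}

As in \cite{AE}, the state learning process is arbitrary apart from its limit.

\begin{assumption}\label{a_state}
There is $\mu\in\Delta(\Theta)$ such that ${\bf TV}(\mu_i(t),\mu)\to0$ for every $i$, where ${\bf TV}$ is the total variation distance.
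\end{assumption}

For convergence we will only need the weaker requirement
\begin{equation}\label{eq_cesaro}
\frac1t\sum_{s=1}^t{\bf TV}(\mu_i(s),\mu)\to0\qquad\text{for every }i.
\end{equation}

\subsection{The D-FP Algorithm}

The algorithm is that of \cite{AE}, up to a shift of the time index.

\begin{algorithm}[D-FP]\label{algo}\mbox{}\\
\textit{Initialize.} Choose $a(1)$ arbitrarily and set $v^i_j(1)=f_j(1)$ for all $i,j$.\\
\textit{Iterate} ($t\ge1$). Agents choose $a(t+1)$ by \eqref{eq_br}, update their frequencies and estimates by \eqref{eq_f} and \eqref{eq_v}, and obtain $\mu_i(t+1)$ from the state learning process.
\end{algorithm}

\section{Convergence}

We first bound the estimation error by the weight left on old information (Proposition \ref{prop_track}). We then show that this weight decides whether D-FP always converges (Theorem \ref{thm}), and translate the criterion into conditions on the network.

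\subsection{Preliminaries: Game Theory}

Let $\Gamma(\mu)$ be the potential game in which every agent has payoff $u(\sigma):=u(\sigma;\mu)$. Its \emph{equilibrium gap} is the nonnegative Lipschitz function
\[
G(\sigma):=\sum_{i\in\ccalN}\Big[\max_{a_i\in A_i}u(a_i,\sigma_{-i})-u(\sigma)\Big],
\]
and its set of NE is $K(\mu)=\{\sigma:G(\sigma)=0\}$. A run of Algorithm \ref{algo} \emph{converges} if
\[
\lim_{t\to\infty}\ \min_{\sigma^*\in K(\mu)}\|f(t)-\sigma^*\|=0 .
\]
By compactness, this is equivalent to $G(f(t))\to0$. All vector norms are $\ell_1$ norms.

\subsection{Convergence of Estimates and Empirical Frequencies}

For $t\ge s$, define the \emph{staleness}
\[
z^i_j(t,s):=1-[W_j(t-1)\cdots W_j(s)]_{i,j},\qquad Z_j(t,s):=\max_{i}z^i_j(t,s),
\]
where the empty product is the identity. We have $z^j_j=0$. Let $Q_j(t)$ be $W_j(t)$ without its $j$th row and column. The other values $z^i_j(t,s)$ are the row sums of $Q_j(t-1)\cdots Q_j(s)$. Hence
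\begin{equation}\label{eq_sub}
Z_j(t,s)\le Z_j(t,s')\,Z_j(s',s),\qquad s\le s'\le t.
\end{equation}
In particular, $Z_j(t,s)\in[0,1]$ is nonincreasing in $t$ and nondecreasing in $s$.

\begin{proposition}\label{prop_track}
Under Assumption \ref{a_w}, for all $i,j$ and $t\ge s$,
\begin{equation}\label{eq_rep}
v^i_j(t)=z^i_j(t,s)\,v_{\rm old}+\big(1-z^i_j(t,s)\big)\,f_{\rm new},
\end{equation}
where $v_{\rm old}$ is a convex combination of $\{v^k_j(s)\}_{k\in\ccalN}$ and $f_{\rm new}$ is a convex combination of $f_j(s),\dots,f_j(t)$. Consequently,
\begin{equation}\label{eq_track}
\|v^i_j(t)-f_j(t)\|\le 2Z_j(t,s)+2(1-s/t).
\end{equation}
\end{proposition}

\begin{proof}
The case $i=j$ is trivial. For $i\ne j$, unroll \eqref{eq_v} back to time $s$, stopping whenever a term $v^j_j=f_j$ appears. This gives a convex combination in which $v^k_j(s)$, $k\ne j$, has coefficient $[Q_j(t-1)\cdots Q_j(s)]_{i,k}$, which proves \eqref{eq_rep}. The bound follows from $\|f_j(s')-f_j(t)\|\le2(1-s'/t)$ for $s'\le t$.
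\end{proof}

\begin{theorem}\label{thm}
Fix $n\ge2$ and weights that satisfy Assumption \ref{a_w}. The following are equivalent.
\begin{itemize}
\item[(i)] For every $j\in\ccalN$ and every $\lambda>1$,
\begin{equation}\label{eq_forget}
\lim_{t\to\infty}Z_j(\lambda t,t)=0 .
\end{equation}
\item[(ii)] Every run of Algorithm \ref{algo} converges, for all finite action sets, all bounded objectives and all beliefs that satisfy \eqref{eq_cesaro}.
\item[(iii)] Every run of Algorithm \ref{algo} with the following properties converges: each agent has two actions, $\Theta$ is finite, all agents hold the same belief at each time, Assumption \ref{a_state} holds, $u(\cdot\,;\mu)$ depends on the actions of at most three agents, and the maximizer in \eqref{eq_br} is always unique.
\end{itemize}
\end{theorem}

The implication (ii)$\Rightarrow$(iii) is immediate. We prove (i)$\Rightarrow$(ii) in Appendix \ref{app_suff} and (iii)$\Rightarrow$(i) in Appendix \ref{app_nec}. When these statements hold, we say that the weights \emph{guarantee convergence}. The conclusion of \cite[Theorem 1]{AE}, convergence for all objectives under Assumption \ref{a_state}, lies between (ii) and (iii). It is therefore also equivalent to \eqref{eq_forget}.

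\begin{remark}
The necessity of \eqref{eq_forget} refers to a guarantee over all games and belief processes. The divergent runs in the proof use a game and a belief sequence tailored to the weights. We do not claim that \eqref{eq_forget} is necessary for a particular game, or when the state is known from the start.
\end{remark}

\subsection{Connectivity Thresholds}

For $S\subseteq\ccalN\setminus\{j\}$, let $F_j(S,t):=\sum_{i\in S,\,k\notin S}w^i_{j,k}(t)$ be the weight that members of $S$ put on outsiders. Under a cut-balance condition in the spirit of \cite{HT}, the criterion \eqref{eq_forget} becomes a version of the infinite flow property \cite{TN} over the windows $[t,\lambda t)$.

\begin{proposition}\label{prop_flow}
Let Assumption \ref{a_w} hold. Suppose there are $\eta\in(0,1)$ and $B\ge1$ such that $w^i_{j,i}(t)\ge\eta$ for all $i,j,t$, and
\begin{equation}\label{eq_bal}
\sum_{i\notin S,\,k\in S}w^i_{j,k}(t)\le B\,F_j(S,t)\qquad\text{for all $j$, $t$ and }S\subseteq\ccalN\setminus\{j\}.
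\end{equation}
Then the weights guarantee convergence if and only if
\begin{equation}\label{eq_flow}
\sum_{s\in[t,\lambda t)}F_j(S,s)\to\infty
\end{equation}
for every $j$, every nonempty $S\subseteq\ccalN\setminus\{j\}$ and every $\lambda>1$.
\end{proposition}

The proof is in Appendix \ref{app_tech}.

\begin{corollary}\label{cor_und}
Let the network be undirected and let Assumptions \ref{a_w} and \ref{a_eta} hold. The weights guarantee convergence if and only if there is a function $T(t)=o(t)$ such that $\ccalG(t,T(t))$ is connected for all large $t$.
\end{corollary}

\begin{proof}
Each positive term $w^i_{j,k}(t)$ on the left of \eqref{eq_bal} is matched by a term $w^k_{j,i}(t)\ge\eta$ of $F_j(S,t)$. So \eqref{eq_bal} holds with $B=1/\eta$. If $T(t)=o(t)$ exists, the number of disjoint connected windows in $[t,\lambda t)$ tends to infinity, and each contributes at least $\eta$ to \eqref{eq_flow}. Conversely, \eqref{eq_flow} implies that for large $t$ every cut is crossed by an edge during $[t,\lambda t)$. Since $\lambda>1$ is arbitrary, the shortest connected window starting at $t$ has length $o(t)$.
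\end{proof}

Constant $T$ gives back \cite[Theorem 1]{AE}. Directed links change the answer.

\begin{corollary}\label{cor_dir}
Fix $n\ge2$, $\eta\in(0,1/2]$ and a nondecreasing sequence of positive integers $T(t)$. Consider all networks for which $\ccalG(t,T(t))$ is strongly connected for every $t$, together with all weights on them that satisfy Assumptions \ref{a_w} and \ref{a_eta} with this $\eta$. All of these weights guarantee convergence if and only if
\begin{equation}\label{eq_dir}
\frac{t\,\eta^{(n-2)T(t)}}{T(t)}\to\infty .
\end{equation}
\end{corollary}

This is also proved in Appendix \ref{app_tech}. For example, when $n\ge3$ and $c>0$, windows of length $\lceil c\log(t+1)\rceil$ suffice exactly when $c\,(n-2)\log(1/\eta)<1$.

\section{Examples}

Two agents must cover two targets, labeled $0$ and $1$. The state is known, and the objective is $1$ if they choose different targets and $0$ otherwise. They communicate only at times $t_1<t_2<\cdots$, when each puts weight $\omega\in(0,1)$ on the other. By Corollary \ref{cor_und}, D-FP converges if $t_{m+1}/t_m\to1$, in this game and in every other finite identical interest game. One may take $t_m=\lceil e^{m/\log m}\rceil$ for large $m$, which uses only $O(\log t\,\log\log t)$ exchanges by time $t$.

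Suppose instead that $t_{m+1}/t_m\to\lambda>1$, that $\omega$ is transcendental, and that both agents start at the same target. Every estimate is a polynomial in $\omega$ with rational coefficients and constant term $0$ or $1$. It never equals $1/2$, so there are no ties. By symmetry the agents always act alike, as in the familiar miscoordination example for FP \cite{FK}. Convergence would then force their common frequency $y(t)$ of target $1$ to tend to $1/2$. But their action is constant on $(t_m+1,t_{m+1}+1]$, so $y(t_m)\to1/2$ implies $|y(t_{m+1})-1/2|\to(1-1/\lambda)/2$. Hence linearly growing intervals of any positive slope can cause failure even with a known state.

Finally, take a fixed connected undirected graph in which each neighbor receives weight $t^{-b}/n$, with $b\ge0$. By Proposition \ref{prop_flow}, these weights guarantee convergence if and only if $b<1$. At $b=1$ the total flow across every cut is still infinite, yet the guarantee is lost.

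\section{Conclusion}

We characterized the row-stochastic weights, fixed independently of the play, under which D-FP converges in all finite identical interest games with asymptotically common beliefs. Second-hand information must be forgotten whenever time grows by a constant factor. With weights bounded below, undirected networks tolerate exactly the sublinear intercommunication intervals, whereas directed networks of three or more agents have a logarithmic worst-case threshold.

\appendix

\section{Sufficiency}\label{app_suff}

Assume (i). Taking $s=t/\lambda$ in \eqref{eq_track}, and letting first $t\to\infty$ and then $\lambda\downarrow1$, gives $v^i_j(t)-f_j(t)\to0$. Define
\[
e(t):=\sum_i\Big[\max_{a_i}u(a_i,f_{-i}(t))-u(a_i(t+1),f_{-i}(t))\Big]\ge0 .
\]
By \eqref{eq_br} and boundedness of the objective, $e(t)$ is at most a constant times $\max_{i,j}\|v^i_j(t)-f_j(t)\|+\max_i{\bf TV}(\mu_i(t),\mu)$. Thus $\frac1t\sum_{s\le t}e(s)\to0$. The rest combines the potential argument of \cite{MS} with Sard's theorem, as in \cite{BHS,LC}. We include it because the errors here vanish only on average.

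Let $U(t):=u(f(t))$. Multilinearity gives $U(t+1)-U(t)=[G(f(t))-e(t)]/(t+1)+O(t^{-2})$. Hence, for each fixed $\lambda>1$,
\begin{equation}\label{eq_U}
U(\lambda t)-U(t)=\sum_{s\in[t,\lambda t)}\frac{G(f(s))}{s+1}+o(1).
\end{equation}
An NE is a critical point of $u$ restricted to the profiles with the same support. By Sard's theorem, the compact set $u(K(\mu))$ has measure zero.

Suppose $\liminf U<\limsup U$, and pick $c\notin u(K(\mu))$ strictly between them. Choose $\delta\in(0,c-\liminf U)$ and $\gamma>0$ such that $G\ge\gamma$ wherever $|u-c|\le2\delta$. Choose $\lambda>1$ such that $|U(s)-U(t)|\le\delta$ whenever $t\le s\le\lambda t$. For large $t$, $U(t)\ge c$ implies $U(\lambda t)\ge c$. This is clear if $U(t)\ge c+\delta$, and otherwise \eqref{eq_U} shows an increase of at least $\gamma\log\lambda-o(1)$. Iterating gives $\liminf U\ge c-\delta$, a contradiction.

So $U$ converges, and the sum in \eqref{eq_U} tends to zero for every $\lambda$. That sum is at least $[G(f(t))-C(\lambda-1)]\log\lambda-o(1)$, where $C$ depends only on the game. Thus $\limsup G(f(t))\le C(\lambda-1)$ for all $\lambda>1$, which proves (ii). \qed

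\section{Necessity}\label{app_nec}

\emph{Throughout this appendix we assume statement (iii) of Theorem \ref{thm}.} All agents have actions $\{0,1\}$, and a mixed action is identified with the probability of $1$. A game is a multi-affine function $u$ on $[0,1]^n$ that depends on at most three coordinates. The remaining agents play $0$ in our constructions. The phrase ``all estimates of $f_j$'' includes $v^j_j=f_j$.

A \emph{script} is any sequence $\sigma(t)\in[0,1]^n$. Its frequencies are $f(t)=\frac1t\sum_{s\le t}\sigma(s)$, and its estimates are formed as in Algorithm \ref{algo}. Thus \eqref{eq_rep} holds, and
\begin{equation}\label{eq_H}
v^l_j(t)=\sum_{s\le t}H^l_j(t,s)\,\sigma_j(s),
\end{equation}
with coefficients that are nonnegative, sum to one, and do not depend on the script. The \emph{loss} of agent $l$ at time $t$ is
\[
r_l(t):=\max_{a\in\{0,1\}}u(a,v^l_{-l}(t))-u(\sigma_l(t+1),v^l_{-l}(t)).
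\]
It is at most the absolute value of the \emph{slope} $u(1,v^l_{-l}(t))-u(0,v^l_{-l}(t))$. Put $r(t):=\sum_lr_l(t)$ and $R(t):=\frac1t\sum_{s\le t}r(s)$.

\subsection{From Scripts to Runs}

\begin{lemma}\label{l_pure}
If a script takes values in $\{0,1\}^n$ and $r(t)\to0$, then $G(f(t))\to0$.
\end{lemma}

\begin{proof}
Let $\Theta=\{*\}\cup\{0,1\}^n$, with $u(a,*)=u(a)$ and $u(a,\theta)=|\{l:a_l=\theta_l\}|$ for $\theta\ne*$. At time $t$, give all agents the belief supported on $*$ and $\sigma(t+1)$ with probabilities in the ratio $1:(r(t)+1/t)$. Then $\sigma_l(t+1)$ is the unique maximizer in \eqref{eq_br}, and the beliefs tend to the point mass at $*$. The script is therefore a run covered by (iii).
\end{proof}

\begin{lemma}\label{l_weak}
For all $j$ and $s$, $\lim_{t\to\infty}Z_j(t,s)=0$. Consequently, if the frequencies $f_j$ of two scripts differ by $o(1)$, so do their estimates of $f_j$. In particular, if $f_j$ has a limit, all estimates of $f_j$ have that limit.
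\end{lemma}

\begin{proof}
Suppose $Z_j(t,s)\ge c>0$ for all $t\ge s$. Let $j$ play $0$ up to time $s$ and $1$ afterwards. By \eqref{eq_rep}, at each $t\ge s$ some agent other than $j$ has an estimate of $f_j$ at most $1-c$. Some fixed $i\ne j$ does so on a set of times of positive upper density. Take $u=2y+x(1-c/2-y)$, where $x,y$ are the coordinates of $i,j$, and let $i$ best-respond to its estimate. Action $1$ is strictly dominant for $j$, so $r(t)=0$ for $t\ge s$ and every NE has $x=0$. But $\limsup f_i(t)>0$, contrary to Lemma \ref{l_pure}.

For the second claim, apply \eqref{eq_rep}, which is linear, to the difference of the scripts, with $s$ large and fixed. For the third, compare with a constant script.
\end{proof}

\begin{lemma}\label{l_mixed}
Every script with $R(t)\to0$ satisfies $G(f(t))\to0$.
\end{lemma}

\begin{proof}
Draw independent variables $b_l(t)\in\{0,1\}$ with means $\sigma_l(t)$. Let $r'(t)$ be the total loss of the actions $b(t+1)$ against the estimates of the original script. The $r'(t)$ are independent and bounded, with means $r(t)$. By the strong law of large numbers, we can fix an outcome for which the frequencies of $b$ are $f(t)+o(1)$ and the running mean of $r'$ tends to zero. A bounded nonnegative sequence whose running mean vanishes tends to zero outside a set of density zero (the Koopman--von Neumann lemma). Let $D$ be such a set for $r'$.

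Define a pure script recursively. It starts with $b(1)$ and plays $b(t+1)$ at time $t+1$ if $t\notin D$. If $t\in D$, it plays exact best responses to its own estimates. Its frequencies are $f(t)+o(1)$, so by Lemma \ref{l_weak} its estimates differ from the original ones by $o(1)$. Its losses therefore tend to zero, and Lemma \ref{l_pure} applies.
\end{proof}

Fix a game and an NE $\sigma^*$. A script \emph{rests} if $\sigma(t)=\sigma^*$ for all large $t$. By Lemma \ref{l_weak}, its estimates then tend to $\sigma^*$ and $R(t)\to0$. An \emph{$(\epsilon,\delta)$-detour at time $N$} of a resting script is a resting script that agrees with it up to time $N$, has $R(t)\le\epsilon$ for all $t\ge N$, and has $G(f(t))\ge\delta$ for some $t\ge N$.

\begin{lemma}\label{l_detour}
There is no $\delta>0$ such that every resting script has, for every $\epsilon>0$, $(\epsilon,\delta)$-detours at arbitrarily large times.
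\end{lemma}

\begin{proof}
Otherwise, start from the constant script and successively take $(1/m,\delta)$-detours at times $N_m$. Choose $N_{m+1}$ later than a time $t\ge N_m$ at which the $m$th detour has gap at least $\delta$. The limiting script has $R(t)\le1/m$ on $[N_m,N_{m+1})$ and $\limsup G(f(t))\ge\delta$. This contradicts Lemma \ref{l_mixed}.
\end{proof}

\subsection{Two Restrictions on Staleness}

\begin{lemma}\label{l_frozen}
For each $\lambda>1$ there is $\kappa(\lambda)\in(0,1)$ such that $Z_j(\lambda t,t)\le1-\kappa(\lambda)$ for all $j$ and all large $t$.
\end{lemma}

\begin{proof}
Suppose the claim fails for some ratio, which we write as $\lambda^2$. Then $Z_j(\lambda^2t_m,t_m)\to1$ for some $j$ and some $t_m\to\infty$. Along a subsequence, a fixed $i\ne j$ satisfies $z^i_j(t,t_m)\ge Z_j(\lambda^2t_m,t_m)$ on a set $S_m$ that contains at least a fraction $1/n$ of $[\lambda t_m,\lambda^2t_m)$.

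Take $u=-xy$, where $x,y$ belong to $i,j$, and $\sigma^*=0$. Action $0$ never incurs a loss. Given a resting script and a large $m$, change it so that $j$ plays $1$ on $(t_m,\lambda t_m]$ and $i$ plays $1$ at $t+1$ for each $t\in S_m$. The losses of $j$ are $o(1)$ as $m\to\infty$, since $i$ has not yet moved. The loss of $i$ at $t\in S_m$ is $v^i_j(t)$, which is uniformly $o(1)$ by \eqref{eq_rep}. At time $\lambda^2t_m$, the gap $G=2xy$ exceeds a positive constant that depends only on $\lambda$ and $n$. This contradicts Lemma \ref{l_detour}.
\end{proof}

\begin{lemma}\label{l_fresh}
For all $k\ne j$, $c\in(0,1)$ and $\lambda>1$ there is $\gamma>0$ such that, for all large $s$, at least $\gamma s$ times $t\in[s,\lambda s)$ satisfy $z^k_j(t,s)<c$.
\end{lemma}

\begin{proof}
Suppose the claim fails for a ratio $\lambda^3$. Then there are $s_m\to\infty$ such that $z^k_j(t,s_m)\ge c$ for all but $o(s_m)$ times in $[s_m,\lambda^3s_m)$. Put $h=1-1/\lambda$ and $\kappa=\kappa(\lambda)$, and choose $h_0$ with
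\[
\max\{(1-c)h,\ h-\kappa h^2\}<h_0<h .
\]
Take $u=x(y-h_0)$, where $x,y$ belong to $k,j$, and $\sigma^*=0$. Change a resting script only by letting $j$ play $1$ on $(s_m,\lambda s_m]$. The gap at time $\lambda s_m$ tends to $h-h_0$ as $m\to\infty$. From time $s_m$ on, the losses of $j$ are $o(1)$, because $k$ keeps playing $0$.

From time $s_m$ on, all estimates of $f_j$ are at most $h+o(1)$. By \eqref{eq_rep}, $v^k_j(t)\le(1-c)h+o(1)$ at all but $o(s_m)$ times in $[s_m,\lambda^3s_m)$. From time $\lambda^2s_m$ on, we have $f_j\le h/\lambda+o(1)$. So for $t\ge\lambda^3s_m$, Lemma \ref{l_frozen} and \eqref{eq_rep} with $s=\lambda^2s_m$ give
\[
v^k_j(t)\le(1-\kappa)h+\kappa h/\lambda+o(1)=h-\kappa h^2+o(1).
\]
Hence $k$ has a nonzero loss at only $o(s_m)$ times from $s_m$ on. This contradicts Lemma \ref{l_detour}.
\end{proof}

\subsection{Proof that (iii) Implies (i)}

Suppose (i) fails. Then there are $j$, $c\in(0,1)$, $\lambda>1$ and $t_m\to\infty$ such that $Z_j(\lambda^2t_m,t_m)\ge c$. This remains true when $\lambda$ is decreased, so we may assume $\lambda^{-3}>1-c$. Put
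\[
h=1-1/\lambda,\qquad h'=h\lambda^{-3},\qquad\kappa=\kappa(\lambda),\qquad b_m=\lfloor\lambda^2t_m\rfloor .
\]
We construct detours that contradict Lemma \ref{l_detour}.

\medskip\noindent\textbf{Step 1: Some agent is always late.}
For each $m$, consider the reference sequence in which $j$ plays $1$ on $(t_m,\lambda t_m]$ and $0$ at all other times. Let $\hat y(t)$ be its frequency and $\hat v^l(t)$ the estimate held by agent $l$. We have $\hat y\le h$ at all times, and $\hat y\ge h'-o(1)$ on $[\lambda t_m,\lambda^4t_m]$. Let $\alpha_m:=\min_l\hat v^l(b_m)$. Applying \eqref{eq_rep} with $s=\lambda t_m$ and with $s=t_m$ gives
\[
\kappa h'-o(1)\le\alpha_m\le(1-c)h<h' .
\]
Pass to a subsequence along which $\alpha_m\to\alpha\in(0,h')$.

Call agent $l$ \emph{late} at time $t$ if $t\in[\lambda t_m,b_m)$ and $\hat v^l(t)\le\alpha_m$. This notion refers only to the reference sequence. For large $m$, agent $j$ is never late. Some agent is late at each time in $[\lambda t_m,b_m)$, since otherwise \eqref{eq_rep} would make every $\hat v^l(b_m)$ larger than $\alpha_m$. Finally, if $l$ is late at $t$ and $\lambda t_m\le s\le t$, then $\alpha_m\ge(1-z^l_j(t,s))(h'-o(1))$. For large $m$ this implies
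\begin{equation}\label{eq_late}
z^l_j(t,s)\ge c':=(1-\alpha/h')/2>0 .
\end{equation}

\noindent\textbf{Step 2: Two agents are often late.}
Put $\beta=1/(4n)$. Fix $\tau\in(0,1/8)$ so small that $1-\tau>1/\lambda$ and
\[
\beta':=(\beta+2\tau)(1-\kappa h)<\beta .
\]
Let $I_m=[(1-\tau)b_m,b_m)$. Along a subsequence, a fixed agent $k$ is late at no fewer than $4\beta|I_m|$ times in $I_m$. As in the rising sun lemma, let $s_m\in I_m\cup\{b_m\}$ minimize
\[
J(s):=\sum_{t\in I_m,\ t<s}\big(\bbone\{k\text{ is late at }t\}-2\beta\big).
\]
We have $J(s_m)\le0$ and $J(b_m)\ge2\beta|I_m|$, and the increments of $J$ are at most one. Therefore $b_m-s_m\ge2\beta\tau b_m$. By minimality,
\begin{equation}\label{eq_sun}
\big|\{t\in[s_m,s):k\text{ is late at }t\}\big|\ge2\beta(s-s_m)\qquad\text{for all }s\in[s_m,b_m].
\end{equation}
Apply Lemma \ref{l_fresh} with $c'$ and the ratio $1+2\beta\tau$. By \eqref{eq_late}, the number of times in $[s_m,b_m)$ at which $k$ is not late is at least a positive constant times $b_m$. At each of them another agent is late. If $n=2$, this is already a contradiction. Otherwise, along a further subsequence, there are $\gamma>0$ and a fixed $i\notin\{j,k\}$ that is late at no fewer than $\gamma b_m$ times in $[s_m,b_m)$.

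\medskip\noindent\textbf{Step 3: Leaving equilibrium.}
Write $x,y,q$ for the coordinates of $i,j,k$, and also for their frequencies. Take
\[
u=x\,g(y,q),\qquad g(y,q)=(\alpha-y)(q-\beta),\qquad\sigma^*=(0,0,\beta).
\]
The slopes of $i,j,k$ are $g(y,q)$, $x(\beta-q)$ and $x(\alpha-y)$. They vanish at $\sigma^*$, so $\sigma^*$ is an NE. If $x>0$ at an NE, then $(y,q)$ is $(\alpha,\beta)$, $(0,1)$ or $(1,0)$, and in the last two cases $x=1$. Thus every NE is $(1,0,1)$ or $(1,1,0)$, or lies in
\[
\mathcal C:=\{x=0\}\cup\{(y,q)=(\alpha,\beta)\}.
\]
In particular, $G$ is bounded below by some $\delta>0$ on the compact set $\{\gamma\le x\le1/2,\ q\ge\beta+\beta^2\tau\}$.

Fix a resting script and $\epsilon>0$ with $3\epsilon<\min\{\alpha,1-\alpha,\beta^2\tau,\beta-\beta'\}$. We will find a $(9\epsilon,\delta)$-detour at $t_m$ for every large $m$. We may assume that the given script equals $\sigma^*$ from $t_m$ on, that $R(t_m)\le\epsilon$, that all estimates at $t_m$ are within $\epsilon/2$ of their limits, and that $|\alpha_m-\alpha|\le\epsilon/2$.

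Let $\varphi$ be $0$ on $(-\infty,1]$, $1$ on $[2,\infty)$, and linear in between. Let $\epsilon_t\in(0,\epsilon]$ be a sequence, specified in Step 4, that equals $\epsilon$ for $t\le\lambda^4t_m$. For each $p\in[0,1]$, define a script as follows. Up to time $s_m$ it is the given script, except that $j$ plays $p$ on $(t_m,\lambda t_m]$. For $t\ge s_m$,
\begin{align*}
\sigma_j(t+1)&=\varphi\big((\beta-v^j_k(t))/\epsilon_t\big),\\
\sigma_k(t+1)&=\begin{cases}1&\text{if $k$ is late at $t$},\\ \varphi\big((\alpha-v^k_j(t))/\epsilon_t\big)&\text{otherwise},\end{cases}\\
\sigma_i(t+1)&=\begin{cases}1&\text{if $i$ is late at $t$ or }g(v^i_j(t),v^i_k(t))>0,\\ 0&\text{otherwise}.\end{cases}
\end{align*}
By \eqref{eq_sun},
\begin{equation}\label{eq_q}
q(t)\ge\beta-\epsilon/2+\beta(t-s_m)/t\qquad\text{for }t\in[s_m,b_m].
\end{equation}
So all estimates of $q$ are at least $\beta-\epsilon$ on $[t_m,b_m]$, and $j$ plays $0$ on $(\lambda t_m,b_m]$. Linearity now gives
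\begin{equation}\label{eq_y}
0\le v^l_j(t)-p\,\hat v^l(t)\le\epsilon/2\qquad\text{for all $l$ and all }t\in[t_m,b_m].
\end{equation}
A late agent therefore estimates $y$ to be at most $\alpha+\epsilon$. Hence $i$ and $k$ have slope at least $-\epsilon$ when they are late, and lose at most $\epsilon$ by playing $1$. A rule based on $\varphi$ loses at most $2\epsilon_t$, and $i$ loses nothing at times $t\ge s_m$ at which it is not late. On $[t_m,s_m)$ all slopes are at most $\epsilon$ in absolute value. Altogether,
\begin{equation}\label{eq_loss}
r(t)\le5\epsilon_t\qquad\text{for all }t\ge t_m .
\end{equation}
At time $b_m$ we have $\gamma\le x\le\epsilon/2+|I_m|/b_m\le1/2$, and \eqref{eq_q} gives $q\ge\beta+\beta^2\tau$. Thus $G(f(b_m))\ge\delta$ for every $p$.

\medskip\noindent\textbf{Step 4: Staying between the basins.}
We choose $p$ by a shooting argument in the style of Wa\.zewski. Nobody is late at times $t\ge b_m$. At such times, consider the conditions
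\begin{itemize}
\item[$(E_0)$] all estimates of $y$ are below $\alpha-2\epsilon$, and all estimates of $q$ are above $\beta+2\epsilon$;
\item[$(E_1)$] all estimates of $y$ are above $\alpha+2\epsilon$, and all estimates of $q$ are below $\beta-2\epsilon$.
\end{itemize}
Under $(E_0)$ the agents $(j,k)$ play $(0,1)$, and under $(E_1)$ they play $(1,0)$. Hence each condition persists once it holds.

Suppose for the moment that $\epsilon_t=\epsilon$ for all $t$. Let $p=0$. At time $b_m$, all estimates of $y$ are at most $\alpha-2\epsilon$ by \eqref{eq_y}, and all estimates of $q$ are at least $\beta-\epsilon$. These inequalities make $(j,k)$ play $(0,1)$, which preserves them. So $(y,q)\to(0,1)$, and $(E_0)$ eventually holds by Lemma \ref{l_weak}.

Let $p=1$. All estimates of $y$ at time $b_m$ are at least $\alpha_m$, and $y\ge\hat y>\alpha$ on $[b_m,\lambda^4t_m]$. All estimates of $y$ thus stay at least $\alpha-\epsilon$ on this interval, and $k$ plays $0$ on $(b_m,\lambda^4t_m]$. It follows that on $[t_m,\lambda^4t_m]$ all estimates of $q$ are at most $\beta+\epsilon/2+|I_m|/b_m\le\beta+2\tau$. It also follows that $q\le(\beta+2\tau)/\lambda+o(1)$ on $[\lambda^3t_m,\lambda^4t_m]$. By Lemma \ref{l_frozen} and \eqref{eq_rep} with $s=\lambda^3t_m$, all estimates of $q$ at time $\lambda^4t_m$ are at most
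\[
(\beta+2\tau)(1-\kappa+\kappa/\lambda)+o(1)=\beta'+o(1)\le\beta-2\epsilon .
\]
This bound and the bound $\alpha-\epsilon$ on the estimates of $y$ make $(j,k)$ play $(1,0)$, which preserves both. So $(y,q)\to(1,0)$, and $(E_1)$ eventually holds.

Choose $t^*\ge\lambda^4t_m$ at which $(E_0)$ holds for $p=0$ and $(E_1)$ holds for $p=1$. Now set $\epsilon_t=\epsilon\min\{1,t^*/t\}$, which changes nothing up to time $t^*$. The rules for $j$ and $k$ are continuous and do not involve the actions of $i$. So at each fixed time, the estimates of $y$ and $q$ are continuous in $p$. The set of $p$ for which $(E_0)$ ever holds and the set for which $(E_1)$ ever holds are therefore open in $[0,1]$. They are also disjoint and nonempty, so some $p$ belongs to neither. Fix this $p$.

By \eqref{eq_loss} and Lemma \ref{l_mixed}, $(x,y,q)$ approaches the set of NE. Its increments vanish, so its set of limit points is connected. It cannot converge to $(1,0,1)$ or $(1,1,0)$, since Lemma \ref{l_weak} would then give $(E_0)$ or $(E_1)$. All its limit points thus lie in $\mathcal C$, that is,
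\begin{equation}\label{eq_C}
x(t)\,\big\|(y(t),q(t))-(\alpha,\beta)\big\|\to0 .
\end{equation}

\noindent\textbf{Step 5: Returning to rest.}
We first alter the script after time $b_m$ so that it eventually equals $(0,\alpha,\beta)$.

\emph{Case 1: $\limsup x(t)>0$.} By Lemma \ref{l_frozen} and \eqref{eq_sub}, there is an integer $L$ such that $Z_l(Lt,t)\le\epsilon/2$ for all $l$ and all large $t$. On $[t,Lt]$ we have $x\ge x(t)/L$. By \eqref{eq_C}, we can thus find an arbitrarily large $t$ for which $(y,q)$ stays within $\epsilon/2$ of $(\alpha,\beta)$ on $[t,Lt]$. At time $Lt$, all estimates of $y$ and $q$ are then within $\epsilon$ of $\alpha$ and $\beta$. Play $(0,\alpha,\beta)$ after that time. These bounds persist, so the subsequent total losses are at most $3\epsilon$.

\emph{Case 2: $x(t)\to0$.} Here $(y,q)$ might oscillate, and we damp it slowly. Let $M=\lceil1/\epsilon\rceil$. By Lemma \ref{l_weak}, we can choose $b_m\le N_1<\dots<N_M$ with two properties. All estimates of $x$ are at most $\epsilon$ from time $N_1$ on, and each family of coefficients in \eqref{eq_H} satisfies
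\[
\sum_{s\le N_\nu}H(t,s)\le\epsilon\qquad\text{for }t>N_{\nu+1},\ 1\le\nu<M .
\]
Let $\rho(t)=1-|\{\nu:N_\nu<t\}|/M$. For $t>N_1$, replace the actions of $(i,j,k)$ by
\[
\Big(0,\ \alpha+\rho(t)(\sigma_j(t)-\alpha),\ \beta+\rho(t)(\sigma_k(t)-\beta)\Big),
\]
where $\sigma$ is the script from Step 4. Denote the old and new estimates by $v$ and $\tilde v$. In \eqref{eq_H}, the times $s$ with $|\rho(s)-\rho(t)|>1/M$ carry total weight at most $\epsilon$. Therefore
\[
\big|\tilde v^i_j(t)-\alpha-\rho(t)(v^i_j(t)-\alpha)\big|\le2\epsilon,\qquad
\big|\tilde v^i_k(t)-\beta-\rho(t)(v^i_k(t)-\beta)\big|\le2\epsilon .
\]
For $t\ge N_1$, the rule that defines $\sigma_i$ now gives
\[
g(\tilde v^i_j(t),\tilde v^i_k(t))\le\rho(t)^2g(v^i_j(t),v^i_k(t))+4\epsilon\le\sigma_i(t+1)+4\epsilon .
\]
The estimates of $x$ have not increased, so $j$ and $k$ each lose at most $\epsilon$. The new total loss at $t\ge N_1$ is thus at most $\sigma_i(t+1)+6\epsilon$. Moreover, $\frac1t\sum_{s\le t}\sigma_i(s+1)\le2x(t+1)\le2\epsilon$, where $x$ is the frequency in the old script.

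In either case, wait until the altered script has settled at $(0,\alpha,\beta)$ and all estimates of $x$ and $q$ are within $\epsilon$ of $0$ and $\beta$. From then on let $j$ play $0$. The subsequent total losses are at most $3\epsilon$. The resulting script rests, agrees with the given one up to $t_m$, and has gap at least $\delta$ at $b_m$. Adding up the losses gives $R(t)\le\epsilon+6\epsilon+2\epsilon$ for all $t\ge t_m$. It is therefore a $(9\epsilon,\delta)$-detour at $t_m$. The game and $\delta$ were chosen independently of $\epsilon$ and of the given script, so this contradicts Lemma \ref{l_detour}. \qed

\section{Technical Results}\label{app_tech}

By Theorem \ref{thm}, both proofs below only have to decide whether \eqref{eq_forget} holds.

\begin{proof}[Proof of Proposition \ref{prop_flow}]
Fix $j$ and $t$, and let $z(s)=(z^i_j(s,t))_{i\in\ccalN}$. Then $z(s+1)=W_j(s)z(s)$, the $j$th entry is always zero, and the other entries start at one.

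For nonempty $S\subseteq\ccalN\setminus\{j\}$, each member of $S$ puts weight at least $\max\{\eta,1-F_j(S,s)\}\ge e^{-F_j(S,s)/\eta}$ on $S$. Applying this to the smallest entry of $z$ in $S$ gives
\[
Z_j(\lambda t,t)\ge\exp\Big(-\frac1\eta\sum_{s\in[t,\lambda t)}F_j(S,s)\Big).
\]
So \eqref{eq_forget} implies \eqref{eq_flow}.

For the converse we use a weighted sum of sorted entries, following \cite{HT,BM}. Let $M_\nu(z)$ be the sum of the $\nu$ largest entries of $z$, and put $V(z)=\sum_{\nu=1}^nb^\nu M_\nu(z)$ with $b=\eta/(4nB)$. The function $V$ is convex. Let $j\notin S$ and $|S|=d\ge1$, and abbreviate $W=W_j(s)$ and $F=F_j(S,s)\le n$. The entries of $W\bbone_S$ lie in $[0,1]$. Those in $S$ sum to $d-F$. Those outside $S$ sum to at most $BF$, and each is at most $1-\eta$. Hence $M_\nu(W\bbone_S)-M_\nu(\bbone_S)$ is at most $0$ for $\nu<d$, at most $-\min\{F,\eta\}\le-\eta F/n$ for $\nu=d$, and at most $BF$ for $\nu>d$. Summing over $\nu$,
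\[
V(W\bbone_S)-V(\bbone_S)\le b^dF\,(-\eta/n+2Bb)\le-c_1F,\qquad c_1:=b^n\eta/(2n).
\]

Let $S_\ell(s)$ be the set of agents whose entry in $z(s)$ exceeds $\ell$, and put $D(s)=\int_0^1F_j(S_\ell(s),s)\,d\ell$. We have $z(s)=\int_0^1\bbone_{S_\ell(s)}\,d\ell$. Since these sets are nested, also $V(z(s))=\int_0^1V(\bbone_{S_\ell(s)})\,d\ell$. Convexity now gives
\[
V(z(s+1))\le V(z(s))-c_1D(s),\qquad\|z(s+1)-z(s)\|\le(1+B)D(s).
\]
In particular, $\sum_{s\ge t}D(s)\le C$, where $C$ depends only on $n,\eta,B$.

Consider a block of consecutive times within $[t,\lambda t)$ over which $\sum_sF_j(S,s)\ge1$ for every nonempty $S\not\ni j$. Let $\zeta=Z_j(\lambda t,t)$, which we may assume positive. At the start of the block, $z$ has a zero entry and an entry at least $\zeta$. So two consecutive sorted entries are at least $\zeta/n$ apart. If some entry moves by more than $\zeta/(4n)$ during the block, then $D$ sums to at least $\zeta/(4n(1+B))$ over the block. Otherwise $S_\ell(s)$ is one fixed nonempty set for all $s$ in the block and all $\ell$ in an interval of length $\zeta/(2n)$, and $D$ sums to at least $\zeta/(2n)$. For any $M$ and all large $t$, \eqref{eq_flow} with ratio $\lambda^{1/M}$ provides $M$ disjoint such blocks. Thus $\limsup_tZ_j(\lambda t,t)\le4n(1+B)C/M$ for every $M$.
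\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_dir}]
Assume \eqref{eq_dir}. We refine the usual reachability bound \cite{NO,AE}. Fix $j$ and $\lambda$, let $T=T(\lambda t)$, and consider a block $[s,s+(n-1)T)\subseteq[t,\lambda t)$. The vector $\pi(s')=(1-z^i_j(s',s))_i$ satisfies $\pi(s'+1)=W_j(s')\pi(s')$ and starts at the $j$th unit vector. Its support never shrinks. By strong connectivity, the support gains an agent in any $T$ consecutive steps of the block until it equals $\ccalN$. Let $s_1\le s+T$ be the first time at which the support differs from $\{j\}$. The smallest positive entry is then at least $\eta$, and each later step multiplies it by a factor of at least $\eta$. At time $s_1+(n-2)T$ the support is $\ccalN$. Therefore
\[
Z_j(s+(n-1)T,s)\le1-\eta^{(n-2)T+1}.
\]
By \eqref{eq_dir}, the number of disjoint blocks in $[t,\lambda t)$ multiplied by $\eta^{(n-2)T+1}$ tends to infinity. Now \eqref{eq_sub} gives \eqref{eq_forget}.

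Suppose \eqref{eq_dir} fails. Choose $C$ and times $t_m$ such that $t_{m+1}>2t_m$ and $t_m\eta^{(n-2)T_m}/T_m\le C$, where $T_m=T(t_m)$. As in the example of \cite{Moreau}, we let intermediaries forget news before passing it on. Call $t$ \emph{idle} if $t\in[t_m,2t_m)$ for some $m$ and $T_m$ does not divide $t-t_m+1$. Call all other times \emph{active}. At an active time, each agent hears only its predecessor on the ring $1\to2\to\dots\to n\to1$ and gives it weight $\eta$. At an idle time, agents $2,\dots,n-1$ hear only agent $n$ and give it weight $1-\eta$, while agents $1$ and $n$ hear nobody. Each agent puts the remaining weight on itself. These rules define all rows $i\ne j$ of each $W_j$, and they satisfy Assumptions \ref{a_w} and \ref{a_eta}. Every window $[t,t+T(t))$ contains an active time, so $\ccalG(t,T(t))$ is strongly connected.

Let $1<\lambda<2$. The number $1-z^n_1(\lambda t_m,t_m)$ is the probability that a Markov chain started at $n$, with successive transition matrices $W_1(\lambda t_m-1),\dots,W_1(t_m)$, reaches state $1$. The chain can leave $n$ only at an active time, and there are at most $(\lambda-1)t_m/T_m$ of these. To go on to $1$ without returning to $n$, it must stay in $\{2,\dots,n-1\}$ through the next $n-2$ stretches of $T_m-1$ idle times. This has probability at most $\eta^{(n-2)(T_m-1)}$. A union bound over the departure time gives
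\[
1-z^n_1(\lambda t_m,t_m)\le(\lambda-1)\,C\,\eta^{-(n-2)}.
\]
The right side is at most $1/2$ for $\lambda$ close to $1$, so \eqref{eq_forget} fails.
\end{proof}

\end{document}
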